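\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\ow}{\overline{w}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\tw}{\widetilde{w}}

\begin{document}

\title{Sharp Cut Conditions for Clustered Federated Learning via Generalized Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when generalized total variation (GTV) minimization assigns one common model to a cluster of local datasets. SarcheshmehPour, Tian, Zhang and Jung gave a sufficient condition that compares the cuts of the cluster with sums of gradient norms. Their condition can overestimate the required regularization by a factor that is almost linear in the cluster size $n$. Our main result is a weaker sufficient condition, which uses norms of gradient sums, together with a converse. For a cluster with a small boundary, the two determine the required regularization up to a factor of order $\kappa$. This holds on every weighted graph and requires nothing of the data outside the cluster. Our main technical contribution is a max-flow min-cut theorem for vector-valued flows. For the network Lasso it gives $\kappa\le\sqrt{2\ln n}$ in every model dimension, where known routing results give $O(\log n)$. For the $\ell_p$ penalty with $p\ge2$ it gives $\kappa\le(2\ln n)^{1-1/p}$. We prove that each of these orders of growth is optimal.
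\end{abstract}

\section{Introduction}

Sensor networks, hospitals and mobile devices hold many small datasets, and it is often known which of them are likely to be similar. A single dataset may be too small to train a model, while one model for all datasets may fit none of them. Clustered federated learning (FL) takes a middle course and trains one model for each group of similar datasets.

Generalized total variation (GTV) minimization \cite{STZJ} does this without being told the groups. It places the datasets on the nodes of a weighted graph and penalizes differences between the parameters of adjacent nodes. If the penalty is a norm, the solutions tend to be exactly constant on sets of nodes. We say that such a set is \emph{pooled}. The Euclidean norm gives the network Lasso (nLasso) \cite{Hallac}.

Pooling requires a large enough regularization parameter $\lambda$, but the bias of the learnt models grows with $\lambda$. One therefore wants to know the smallest $\lambda$ that pools a given cluster. This paper bounds that value from both sides in terms of the cuts of the cluster, and determines how accurate such a description can be.

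\subsection{Related Work}

Our starting point is \cite[Thm.~2]{STZJ}. It assumes a partition into clusters, each of which contains a node that can absorb the gradients of all its other nodes. It concludes that the clusters are pooled, and it bounds the distance to the models obtained by cluster-wise training. The condition ignores cancellation between gradients, and no converse is given.

A second line of work treats clusters that are cliques. Sun, Toh and Yuan \cite{STY} prove recovery for weighted convex clustering. Yagishita and Gotoh \cite{YG} extend this to nLasso with smooth, strictly convex losses. Both impose one inequality for each pair of nodes in a cluster. Shahriari-Mehr et al.\ \cite{SAGP} allow non-smooth losses and prove a worst-case converse, for the complete graph with uniform weights. We follow \cite{STY,YG,STZJ} in building a dual certificate from the problem with contracted clusters.

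Other work bounds errors and does not address exact pooling. This includes \cite{Jung24} for the squared Euclidean penalty and \cite{RosenXu} for convex clustering on connected graphs.

Exact pooling is a question about vector-valued flows \cite{STZJ}. Two bounds on the gap between such flows and cuts follow from standard tools. Projection constants \cite{Grunbaum,KS} give $O(\sqrt d)$ in dimension $d$, and routing along R\"acke's decomposition trees \cite{Racke} gives $O(\log n)$ for every norm. We claim no novelty for these two orders. To our knowledge, the dimension-free order $\sqrt{\log n}$ for the Euclidean norm is new, as is its $\ell_p$ extension for finite $p$.

One ingredient of our proof is an entropy bound for the total variation of heat kernels (Lemma~\ref{lem_entropy}). We take this idea from Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}, who used it to sharpen the localization theorem for electrical flows in \cite{SRS}.\footnote{The preprint \cite{GNS} is cited from memory. We prove the lemma in full and rely on no statement from it.} Our lower bounds use the diamond graphs known from metric embeddings \cite{NR} and the expander argument of Leighton and Rao \cite{LR}.

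\subsection{Contribution}

The paper makes three contributions.
\begin{itemize}
\item We show that vector-valued demands that satisfy the cut condition on an $n$-node graph can be routed with Euclidean congestion $\sqrt{2\ln n}$ (Theorem~\ref{thm_gap}). The theorem also covers other norms.
\item We give a pooling condition that is weaker than that of \cite{STZJ} and, for the Euclidean penalty, those of \cite{STY,YG} (Theorem~\ref{thm_main}). It applies to one cluster at a time, and it has a converse that holds for each individual instance (Corollary~\ref{cor_threshold}).
\item We show that the factor between the sufficient and the necessary condition has the optimal order in $n$ for every $\ell_p$ penalty with $2\le p\le\infty$. For nLasso in a fixed dimension, we find the best factor exactly (Theorem~\ref{thm_lower}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec_problem} states the assumptions. Section~\ref{sec_gtv} relates GTV minimization to flows and cuts. Section~\ref{sec_main} presents the main result, and Section~\ref{sec_lower} the lower bounds. The upper bounds are proved in the supplementary material.

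\subsection{Notation}

We fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$. The standard basis vectors are $\mathbf e_1,\dots,\mathbf e_d$. For numbers or vectors $x_i$ indexed by nodes, we write $x(\cS):=\sum_{i\in\cS}x_i$. Each edge $e$ has an arbitrary orientation with endpoints $e_+,e_-$, and $D_ex:=x_{e_+}-x_{e_-}$. A maximum or supremum over an empty family is zero. With $\theta$ uniform on the Euclidean unit sphere of $\R^d$, let
\[
\chi_d:=d\,\E|\theta_1|.
\]
Thus $\chi_1=1$, $\chi_2=4/\pi$, $\chi_d\le\sqrt d$, and $\chi_d\sim\sqrt{2d/\pi}$ as $d\to\infty$.

\section{Problem Formulation}
\label{sec_problem}

As in \cite{STZJ}, the data live on a finite undirected \emph{empirical graph} with node set $\cV$. Its weights $A_{i,j}=A_{j,i}\ge0$ are positive exactly on the edges.

\subsection{Networked Models}

Node $i$ has a parameter vector $w_i\in\R^d$ and a local loss $L_i:\R^d\to\R$. For a set $\cC\subseteq\cV$ and a subset $\cS\subseteq\cC$, write $\cS^c:=\cC\setminus\cS$ and
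\[
\TV_\cC(w):=\sum_{\{i,j\}\subseteq\cC}A_{i,j}\|w_i-w_j\|,\qquad
\cut_\cC(\cS):=\sum_{i\in\cS,\,j\in\cS^c}A_{i,j},\qquad
|\partial\cC|:=\sum_{i\in\cC,\,j\notin\cC}A_{i,j}.
\]
For scalar functions, $\TV_\cC$ uses the absolute value. If $B$ is another symmetric non-negative weighting of the pairs in $\cC$, then $\TV_B$ and $\cut_B$ denote the same sums with $B$ in place of $A$. A maximum over $\cS$ always ranges over the non-empty proper subsets of $\cC$.

\subsection{Clustering Assumption}

We use the regularity assumption of \cite{STZJ}, but impose it only on the clusters of interest.

\begin{assumption}[Clusters]
\label{ass}
We are given disjoint non-empty subsets of $\cV$, called clusters, each of which induces a connected subgraph. For each node $i$ in a cluster, $L_i$ is convex and differentiable, and
\[
\|\nabla L_i(v')-\nabla L_i(v)\|_*\le\beta_i\|v'-v\|\quad\text{for all }v,v'.
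\]
For each cluster $\cC$, the sum $f_\cC:=\sum_{i\in\cC}L_i$ satisfies, with some $\alpha_\cC>0$,
\begin{equation}
\label{eq_strong}
f_\cC(v')\ge f_\cC(v)+\nabla f_\cC(v)^T(v'-v)+(\alpha_\cC/2)\|v'-v\|^2\quad\text{for all }v,v'.
\end{equation}
\end{assumption}

Let $\cR$ be the set of nodes that lie in no cluster. Their losses are arbitrary and may be non-convex. The clusters and the singletons $\{j\}$ with $j\in\cR$ form a partition of $\cV$, whose parts we call \emph{blocks}. For a block $\cB$, let $A_{i,\cB}:=\sum_{j\in\cB}A_{i,j}$.

An oracle that knows the cluster $\cC$ would learn $\ow_\cC:=\arg\min f_\cC$. We describe the heterogeneity of the cluster by the gradients
\[
g_i:=\nabla L_i(\ow_\cC),\qquad i\in\cC .
\]
A family $s=(s_i)_{i\in\cC}$ of vectors in $\R^d$ with $s(\cC)=0$ is called a \emph{demand}. In particular, $g$ is a demand. The \emph{cut ratio} of a demand is
\begin{equation}
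\label{eq_Gamma}
\Gamma(s):=\max_\cS\frac{\|s(\cS)\|_*}{\cut_\cC(\cS)} .
\end{equation}

\section{Generalized Total Variation Minimization}
\label{sec_gtv}

\subsection{The Primal Problem}

For $\lambda>0$, GTV minimization with penalty $\|\cdot\|$ is the problem
\begin{equation}
\label{eq_gtv}
\hw\in\arg\min_w\ \sum_{i\in\cV}L_i(w_i)+\lambda\,\TV_\cV(w).
\end{equation}
The clusters do not appear in \eqref{eq_gtv}. Our results concern its solutions and do not depend on the method used to compute them.

\subsection{The Dual Problem}

The \emph{congestion} of a demand $s$ on a cluster $\cC$ is
\begin{equation}
\label{eq_Lambda}
\Lambda(s):=\sup_{w:\ \TV_\cC(w)>0}\frac{\sum_{i\in\cC}s_i^Tw_i}{\TV_\cC(w)} .
\end{equation}
A \emph{flow} for $s$ assigns a vector $u_e$ to each edge inside $\cC$ such that $\sum_{e:e_+=i}u_e-\sum_{e:e_-=i}u_e=s_i$ for all $i\in\cC$. By the Hahn--Banach theorem, $\Lambda(s)$ is the least value of $\max_e\|u_e\|_*/A_e$ among these flows.

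To see the role of congestion, suppose that $\cR=\emptyset$ and write the objective in \eqref{eq_gtv} as $F+\lambda\sum_\cC\TV_\cC$. The subdifferential of $\TV_\cC$ at a constant consists of the demands with $\Lambda\le1$. Hence a cluster-wise constant point is a solution if and only if some subgradient of $F$ at that point is, on each cluster, a demand of congestion at most $\lambda$.

\subsection{Flows Versus Cuts}

This criterion becomes a statement about the connectivity of the graph once $\Lambda$ is replaced by $\Gamma$. For a cluster with $n$ nodes, the price of the replacement is
\begin{equation}
\label{eq_kappa}
\kappa:=\begin{cases}
1&\text{for the $\ell_1$ penalty},\\
\min\{\sqrt{2\ln n},\ \chi_d\}&\text{for the $\ell_2$ penalty (nLasso)},\\
\min\{(2\ln n)^{1-1/p},\ \sqrt d\}&\text{for the $\ell_p$ penalty, }2<p<\infty,\\
\min\{2\ln n,\ \sqrt d\}&\text{for any other norm}.
\end{cases}
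\end{equation}

\begin{theorem}[Vector-Valued Max-Flow Min-Cut]
\label{thm_gap}
Every demand $s$ on a connected weighted graph with $n$ nodes satisfies
\[
\Gamma(s)\le\Lambda(s)\le\kappa\,\Gamma(s).
\]
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app_gap} of the supplementary material.
\end{proof}

\section{When Is a Cluster Pooled?}
\label{sec_main}

The edges inside a cluster have two tasks. They must even out the gradients $g_i$, and they must withstand the pull of the boundary edges. Our condition divides their capacity between a part handled by Theorem~\ref{thm_gap} and a part handled by pairwise exchanges between nodes.

The exchanges are described by a probability vector $\pi$ on $\cC$. We call $\pi$ \emph{admissible} if it is concentrated on one node. If the penalty is an $\ell_p$ norm with $1\le p\le2$, we call every probability vector admissible. Given $\pi$, let $\beta_{i,j}$ be the least Lipschitz constant of $\pi_j\nabla L_i-\pi_i\nabla L_j$, with the norms of Assumption~\ref{ass}. Then $\beta_{i,j}\le\pi_j\beta_i+\pi_i\beta_j$.

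\begin{definition}[Balanced Cluster]
\label{def_balanced}
A cluster $\cC$ is balanced at level $\lambda$ if there are an admissible $\pi$ and a splitting $g=\xi+\zeta$ into two demands such that the weights
\[
B_{i,j}:=\frac{\|\pi_j\zeta_i-\pi_i\zeta_j\|_*}{\lambda}+\beta_{i,j}\frac{|\partial\cC|}{\alpha_\cC}+\sum_{\text{blocks }\cB\ne\cC}\big|\pi_jA_{i,\cB}-\pi_iA_{j,\cB}\big|,\qquad i,j\in\cC,
\]
satisfy
\begin{equation}
\label{eq_balanced}
\frac{\kappa\,\Gamma(\xi)}{\lambda}+\max_\cS\frac{\cut_B(\cS)}{\cut_\cC(\cS)}<1 .
\end{equation}
\end{definition}

For the converse, we measure the exposure of a node $i\in\cC$ to the rest of the graph by
\[
\eta_i:=\sum_{j\notin\cC}A_{i,j}+\beta_i|\partial\cC|/\alpha_\cC .
\]

\begin{theorem}
\label{thm_main}
Let Assumption~\ref{ass} hold and let $\lambda>0$.
\begin{itemize}
\item[(a)] If every cluster is balanced at level $\lambda$, then every solution of \eqref{eq_gtv} is constant on every cluster. If in addition $\cR=\emptyset$, then \eqref{eq_gtv} has exactly one solution.
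\item[(b)] Let $\hw$ be a solution that is constant on a cluster $\cC$, balanced or not. Then
\begin{equation}
\label{eq_error}
\|\hw_i-\ow_\cC\|\le\lambda|\partial\cC|/\alpha_\cC\qquad\text{for all }i\in\cC,
\end{equation}
and
\begin{equation}
\label{eq_necessary}
\|g(\cS)\|_*\le\lambda\big(\cut_\cC(\cS)+\min\{\eta(\cS),\eta(\cS^c)\}\big)\qquad\text{for all }\cS\subseteq\cC .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app_main} of the supplementary material.
\end{proof}

If two clusters $\cC,\cC'$ satisfy $\|\ow_\cC-\ow_{\cC'}\|>\lambda(|\partial\cC|/\alpha_\cC+|\partial\cC'|/\alpha_{\cC'})$, then \eqref{eq_error} also shows that their pooled models are different.

The choice $\xi=g$ gives the most transparent form of the theorem. It involves two numbers that do not depend on $\lambda$:
\[
\gamma:=\Gamma(g),\qquad
\rho:=\min_{\pi\text{ admissible}}\ \max_\cS\frac{\eta(\cS)\pi(\cS^c)+\eta(\cS^c)\pi(\cS)}{\cut_\cC(\cS)} .
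\]
The first measures the heterogeneity of the cluster and the second its boundary, both relative to its internal cuts. For nLasso, taking $\pi$ proportional to $\eta$ gives $\rho\le2\max_\cS\big[\min\{\eta(\cS),\eta(\cS^c)\}/\cut_\cC(\cS)\big]$.

\begin{corollary}[Pooling Threshold]
\label{cor_threshold}
Let $\cC$ be a single cluster as in Assumption~\ref{ass}, with arbitrary losses outside $\cC$.
\begin{itemize}
\item If $\rho<1$ and $\lambda>\kappa\gamma/(1-\rho)$, then every solution of \eqref{eq_gtv} is constant on $\cC$ and satisfies \eqref{eq_error}.
\item If $\lambda<\gamma/(1+\rho)$, then no solution of \eqref{eq_gtv} is constant on $\cC$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $\xi=g$, $\zeta=0$ and a minimizing $\pi$. Then $B_{i,j}\le\pi_j\eta_i+\pi_i\eta_j$, so the left side of \eqref{eq_balanced} is at most $\kappa\gamma/\lambda+\rho$. This proves the first claim. For the second, note that
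\[
\min\{\eta(\cS),\eta(\cS^c)\}\le\eta(\cS)\pi(\cS^c)+\eta(\cS^c)\pi(\cS)\le\rho\,\cut_\cC(\cS).
\]
Hence \eqref{eq_necessary} implies $\gamma\le\lambda(1+\rho)$.
\end{proof}

\emph{Comparison With Well-Connected Clusters.} The hypothesis of \cite[Thm.~2]{STZJ} is that $\cR=\emptyset$ and that each cluster has a node $i_0$ with\footnote{We read the sum in \cite[Def.~1]{STZJ} as covering all three terms, as the proof given there requires.}
\begin{equation}
\label{eq_old}
\sum_{i\in\cS}\big(\eta_i+\delta_i/\lambda\big)<\cut_\cC(\cS)\qquad\text{for all }\emptyset\ne\cS\subseteq\cC\setminus\{i_0\},
\end{equation}
where $\delta_i\ge\|g_i\|_*$. Take $\xi=0$ and let $\pi$ be concentrated on $i_0$. Then $B_{i,i_0}\le\eta_i+\delta_i/\lambda$, and $B$ vanishes on all other pairs. So \eqref{eq_old} implies \eqref{eq_balanced}, and Theorem~\ref{thm_main} contains \cite[Thm.~2]{STZJ} for every norm. The bound \eqref{eq_error} is half of the one given there. For the Euclidean norm, this smaller constant already occurs in the proof of \cite[Thm.~1]{YG}.

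\emph{Comparison With Clique Conditions.} Consider nLasso with $\xi=0$ and uniform $\pi$. The hypothesis of \cite[Thm.~1]{YG}, with $\lambda$ strictly above its lower threshold, gives $B_{i,j}<A_{i,j}$ for every pair in a cluster. The same is true of \cite[Thm.~5]{STY}, where $\beta_{i,j}=0$. Condition \eqref{eq_balanced} requires this inequality only after summing across a cut, so edges may be missing. The threshold value itself is covered by the remark at the end of the proof of part~(a).

\emph{An Example.} Let $\cC$ induce a connected graph with unit weights, maximum degree four and a perfect matching, such as a square grid with an even number $n$ of nodes. Let $|\partial\cC|=1/4$. Use nLasso with $L_i(v)=\frac12\|v-a-a_i\|_2^2$, where $a\in\R^d$ and the $a_i$ are unit vectors that are opposite at matched nodes.

Only matching edges that cross a cut contribute to $g(\cS)$, so $\gamma\le1$. Also $\beta_i=1$, $\alpha_\cC=n$ and $\rho\le\eta(\cC)=1/2$. Corollary~\ref{cor_threshold} thus gives pooling at $\lambda=3\sqrt{\ln n}$, with error $O(\sqrt{\ln n}/n)$. In contrast, \eqref{eq_old} with $\cS=\cC\setminus\{i_0\}$ forces $\lambda>(n-1)/4$. The error bound of \cite{STZJ} then exceeds $(n-1)/(8n)$ and does not tend to zero. For $n>5$ the cluster is not a clique, so \cite{STY,YG,SAGP} do not apply.

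\section{Can the Factor Be Improved?}
\label{sec_lower}

Every demand $s$ on a connected graph arises from an instance of \eqref{eq_gtv}. Take $\cC=\cV$ and $L_i(v)=\frac12\|v-s_i\|_2^2$. Then $\ow_\cC=0$, $\rho=0$ and $\gamma=\Gamma(s)$. Up to a constant, the objective is
\[
\tfrac12\sum_i\|w_i\|_2^2-\sum_is_i^Tw_i+\lambda\TV_\cV(w).
\]
A constant solution must be zero, and zero is the solution if and only if $\lambda\ge\Lambda(s)$.

For the $\ell_p$ penalty, let $K_p(n,d)$ be the supremum of $\Lambda(s)/\Gamma(s)$ over connected graphs with $n\ge2$ nodes and non-zero demands in $\R^d$. By the preceding paragraph, Corollary~\ref{cor_threshold} is false if $\kappa$ is replaced by any number below $K_p(n,d)$.

\begin{theorem}
\label{thm_lower}
The following lower bounds hold.
\begin{itemize}
\item[(a)] For each $2\le p\le\infty$ there is $b_p>0$ such that $K_p(n,d)\ge b_p(\ln n)^{1-1/p}$ whenever $d\ge n$. For $p=2$ and $d\ge n$, we have $K_2(n,d)\ge\sqrt{\lfloor\log_4n\rfloor/2}$.
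\item[(b)] For each $d$, we have $\lim_{n\to\infty}K_2(n,d)=\chi_d$.
\item[(c)] If $n\ge(2d^2+2)^d$, then $K_2(n,d)\ge\sqrt d/4$.
\end{itemize}
\end{theorem}

For nLasso, the bound $\sqrt{2\ln n}$ is therefore asymptotically within a factor $2.36$ of the best dimension-free bound. The bound $\chi_d$ is exactly the best one that does not depend on $n$.

The next three subsections prove the theorem. Note that $K_p(n,d)\ge1$. It is also non-decreasing in $n$ and $d$, since we can add leaves with zero demand and coordinates equal to zero.

\subsection{Diamond Graphs}

We prove (a) for $p<\infty$. Let $q=p/(p-1)$. The graph $\cD_0$ is one edge between two terminals. The graph $\cD_j$ is obtained from a four-cycle $a,m,b,m'$ by replacing each edge with a copy of $\cD_{j-1}$. Its terminals are $a,b$ and its middle nodes are $m,m'$. All weights equal one. By induction, $\cD_j$ has $4^j$ edges and contains $2^j$ edge-disjoint paths between its terminals. The terminals are at distance $2^j$.

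Fix $r\ge1$. The graph $\cD_r$ has $(2\cdot4^r+4)/3\le4^r$ nodes. For each $j=1,\dots,r$, the construction splits its edges into $4^{r-j}$ copies of $\cD_j$, which we call cells of order $j$. A cell meets the rest of the graph only in its terminals. We use one coordinate for each cell, so $d=(4^r-1)/3$. In the coordinate of a cell of order $j$, the demand is $2^j$ at its node $m$, $-2^j$ at its node $m'$, and zero elsewhere.

Consider a cut $\cS$ of weight $c$. Let $N_j$ be the number of cells of order $j$ whose middle nodes it separates. Inside such a cell there are $2^j$ edge-disjoint paths from $m$ to $m'$, half through each terminal. Hence $N_j2^j\le c$, and in particular $N_j=0$ if $2^j>c$. It follows that
\[
\|s(\cS)\|_q^q=\sum_jN_j2^{jq}\le c\sum_{j:\,2^j\le c}2^{j(q-1)}\le\frac{c^q}{1-2^{1-q}} .
\]
Thus $\Gamma(s)\le(1-2^{1-q})^{-1/q}$.

Next we define $w$. The coordinate of a cell is zero outside that cell. Inside, it is the distance to the nearest terminal of the cell, with a plus sign on the two copies that contain $m$ and a minus sign on the other two. For a cell of order $j$, it equals $\pm2^{j-1}$ at the middle nodes and so contributes $4^j$ to $\sum_is_i^Tw_i$. Therefore $\sum_is_i^Tw_i=r4^r$.

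Each edge lies in $r$ cells. Only their coordinates change along that edge, each by at most one. Hence $\TV_\cV(w)\le4^rr^{1/p}$, and
\[
\Lambda(s)/\Gamma(s)\ge\big((1-2^{1-q})\,r\big)^{1/q}.
\]
Taking $r=\lfloor\log_4n\rfloor$ gives both claims for $n\ge4$. Smaller $n$ are covered by $K_p\ge1$.

\subsection{Expander Graphs}

We prove (a) for $p=\infty$, following \cite{LR}. There is $h>0$ such that, for every large even $n$, some $3$-regular graph on $n$ nodes satisfies $\cut_\cV(\cS)\ge h\min\{|\cS|,|\cS^c|\}$ for all $\cS$ \cite{Bollobas}. Let $d=n$ and $s_i=\frac1n\mathbf 1-\mathbf e_i$. Then $\|s(\cS)\|_1=2|\cS||\cS^c|/n$, so $\Gamma(s)\le2/h$.

Let $w_i$ be the vector of graph distances from $i$ to all nodes. Then $\TV_\cV(w)\le3n/2$. A ball of radius $t$ has at most $3\cdot2^t$ nodes, so the average distance $s_i^Tw_i$ is at least $\frac12\log_2(n/6)$. Hence $\Lambda(s)\ge\frac13\log_2(n/6)$. Monotonicity and $K_\infty\ge1$ cover the remaining $n$.

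\subsection{Lattice Graphs}

We prove (b) and (c). Suppose that finitely many non-zero vectors $v\in\mathbb Z^d$ carry weights $\nu_v>0$ with
\begin{equation}
\label{eq_design}
\|y\|_2\le\sum_v\nu_v|v^Ty|\qquad\text{for all }y\in\R^d .
\end{equation}
Let $R=\max_v\|v\|_\infty$, $Q=\{1,\dots,N\}^d$ and $\cV=\{1-R,\dots,N+R\}^d$. For $f:\cV\to\R$, define $a(f)\in\R^d$ by
\[
a_l(f):=\sum_{x\in Q}\big(f(x+\mathbf e_l)-f(x)\big).
\]
The identity $\sum_xf(x)s_x=a(f)$ defines a demand $s$, because $a$ is linear and vanishes on constants.

Fix $v$ and a shortest lattice path from $0$ to $v$. It has $|v_l|$ steps in direction $l$, each traversed with the sign of $v_l$. For a step $\{u,u+\mathbf e_l\}$, the symmetric difference of $Q$ and $Q+u$ has at most $2\|v\|_1N^{d-1}$ points. So $\sum_{x\in Q}(f(x+u+\mathbf e_l)-f(x+u))$ differs from $a_l(f)$ by at most that many differences of $f$ between lattice neighbours. Summing along the path gives
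\begin{equation}
\label{eq_telescope}
v^Ta(f)=\sum_{x\in Q}\big(f(x+v)-f(x)\big)+\Sigma_v(f).
\end{equation}
Here $\Sigma_v(f)$ is a signed sum of at most $2\|v\|_1^2N^{d-1}$ differences between lattice neighbours in $\cV$. The pairs involved do not depend on $f$.

We build the graph by adding weight $\nu_v$ to a pair each time it occurs in \eqref{eq_telescope}. To make it connected, we also add weight $\varepsilon>0$ to all pairs of lattice neighbours. By \eqref{eq_design} and \eqref{eq_telescope}, $\|a(f)\|_2\le\TV_\cV(f)$. Indicator functions then give $\Gamma(s)\le1$. For $w_x=x$ we have $\sum_xs_x^Tw_x=dN^d$. Evaluating $\TV_\cV(w)$ and letting $\varepsilon\to0$ yields
\begin{equation}
\label{eq_lattice}
K_2\big((N+2R)^d,d\big)\ge\frac{d}{\sum_v\nu_v\big(\|v\|_2+2\|v\|_1^2/N\big)} .
\end{equation}

For (b), fix $0<\delta<\chi_d/d$. Directions of integer vectors are dense in the sphere. So there is a random vector $V\in\mathbb Z^d\setminus\{0\}$ with finitely many values such that $V/\|V\|_2$ is within distance $\delta$ of a uniform unit vector $\theta$. Since $\E|\theta^Ty|=(\chi_d/d)\|y\|_2$, the weights
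\[
\nu_v=\frac{\mathbb P(V=v)}{(\chi_d/d-\delta)\|v\|_2}
\]
satisfy \eqref{eq_design}. As $N\to\infty$, the right side of \eqref{eq_lattice} tends to $\chi_d-d\delta$. Now let $\delta\to0$. The matching upper bound is Theorem~\ref{thm_gap}.

For (c), let $V$ be uniform on $\{\pm1\}^d$ and $X=V^Ty$. Then $\E X^2=\|y\|_2^2$ and $\E X^4\le3\|y\|_2^4$, so H\"older's inequality gives $\E|X|\ge\|y\|_2/\sqrt3$. Thus $\nu_v=\sqrt3\,2^{-d}$ satisfies \eqref{eq_design}. With $N=2d^2$, the right side of \eqref{eq_lattice} is $d/(\sqrt3(\sqrt d+1))\ge\sqrt d/4$. This completes the proof of Theorem~\ref{thm_lower}.

\section{Conclusion}

For a cluster with $\rho$ bounded away from one, the cut ratio of the local gradients determines the regularization needed for pooling up to a factor of order $\kappa$. For nLasso, $\kappa=\min\{\sqrt{2\ln n},\chi_d\}$. The first term has the optimal order, and the second is exactly optimal.

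Two questions remain open. First, for arbitrary pairs $(n,d)$, Theorem~\ref{thm_lower}(c) and monotonicity determine $K_2(n,d)$ only up to a factor $O(\sqrt{\ln\ln n})$. Second, we do not know the optimal growth in $n$ for $\ell_p$ penalties with $1<p<2$.

\newpage
\section{Supplementary Material}

Both proofs use the level sets $\cS_t:=\{i\in\cC:f_i>t\}$ of a scalar function $f$. For any pair weights $B$ and any demand $s$,
\begin{equation}
\label{eq_coarea}
\TV_B(f)=\int_\R\cut_B(\cS_t)\,dt,\qquad\sum_{i\in\cC}f_is_i=\int_\R s(\cS_t)\,dt .
\end{equation}
The second identity uses $s(\cC)=0$. Together they give
\begin{equation}
\label{eq_scalar}
\Big\|\sum_{i\in\cC}f_is_i\Big\|_*\le\Gamma(s)\,\TV_\cC(f).
\end{equation}

\subsection{Proof of Theorem~\ref{thm_main}}
\label{app_main}

Add \eqref{eq_strong} for the pairs $(v,\ow_\cC)$ and $(\ow_\cC,v)$. Since $\nabla f_\cC(\ow_\cC)=0$, this gives $\alpha_\cC\|v-\ow_\cC\|^2\le\nabla f_\cC(v)^T(v-\ow_\cC)$. Hence
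\begin{equation}
\label{eq_mono}
\|v-\ow_\cC\|\le\|\nabla f_\cC(v)\|_*/\alpha_\cC\qquad\text{for all }v .
\end{equation}

\emph{Part (a).} Fix arbitrary values of $w_j$ for $j\in\cR$. As a function of the other variables, the objective in \eqref{eq_gtv} is
\[
G(w)=F(w)+\lambda\sum_\cC\TV_\cC(w),
\]
where $F$ collects the losses and the penalties of edges between different blocks. The function $F$ is convex, because the losses on $\cR$ are now constants. We show that $G$ has a unique minimizer and that it is cluster-wise constant. This proves (a), since every solution of \eqref{eq_gtv} minimizes the function $G$ defined by its own values on $\cR$.

On cluster-wise constant points, $F$ is strongly convex. Let $\tw$ be its unique minimizer among these points, and let $\tw_\cB$ be its value on the block $\cB$. By the sum and chain rules for subdifferentials, there are vectors $z_{\cB,\cB'}=-z_{\cB',\cB}$ with two properties. Each $z_{\cB,\cB'}$ is a subgradient of $\|\cdot\|$ at $\tw_\cB-\tw_{\cB'}$, so $\|z_{\cB,\cB'}\|_*\le1$. Moreover, the vectors
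\[
s_i:=\nabla L_i(\tw_\cC)+\lambda\sum_{\cB\ne\cC}A_{i,\cB}\,z_{\cC,\cB},\qquad i\in\cC,
\]
sum to zero over each cluster $\cC$. In particular $\|\nabla f_\cC(\tw_\cC)\|_*\le\lambda|\partial\cC|$, and \eqref{eq_mono} gives
\begin{equation}
\label{eq_shift}
\|\tw_\cC-\ow_\cC\|\le\lambda|\partial\cC|/\alpha_\cC .
\end{equation}

By construction, $s$ is a subgradient of the unrestricted function $F$ at $\tw$. Since $s(\cC)=0$ and $\tw$ is constant on each cluster, we obtain for all $w$
\begin{equation}
\label{eq_subgrad}
G(w)\ge G(\tw)+\sum_\cC\Big(\lambda\TV_\cC(w)+\sum_{i\in\cC}s_i^Tw_i\Big).
\end{equation}

Fix a cluster $\cC$, and take $\pi,\xi,\zeta,B$ from Definition~\ref{def_balanced}. The demand $r:=s-\xi$ has entries
\[
r_i=\zeta_i+\big(\nabla L_i(\tw_\cC)-\nabla L_i(\ow_\cC)\big)+\lambda\sum_{\cB\ne\cC}A_{i,\cB}\,z_{\cC,\cB}.
\]
Bounding the three terms separately, the second by \eqref{eq_shift}, gives $\|\pi_jr_i-\pi_ir_j\|_*\le\lambda B_{i,j}$. Since $r(\cC)=0$ and $\pi(\cC)=1$,
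\[
\sum_{i\in\cC}r_i^Tw_i=\sum_{i,j\in\cC}\pi_jr_i^T(w_i-w_j)=\sum_{\{i,j\}\subseteq\cC}(\pi_jr_i-\pi_ir_j)^T(w_i-w_j).
\]
Hence $|\sum_{i\in\cC}r_i^Tw_i|\le\lambda\TV_B(w)$. If $\pi$ is concentrated on one node, then $B$ vanishes on all pairs that avoid this node. So Lemma~\ref{lem_compare} below applies for every admissible $\pi$. We combine it with Theorem~\ref{thm_gap} for $\xi$ and get
\[
\Big|\sum_{i\in\cC}s_i^Tw_i\Big|\le\lambda\,\vartheta_\cC\,\TV_\cC(w),
\]
where $\vartheta_\cC<1$ is the left side of \eqref{eq_balanced}. Inserting this into \eqref{eq_subgrad} yields
\begin{equation}
\label{eq_final}
G(w)\ge G(\tw)+\lambda\sum_\cC(1-\vartheta_\cC)\TV_\cC(w).
\end{equation}
Thus $\tw$ minimizes $G$, and every minimizer has $\TV_\cC(w)=0$ on all clusters. Clusters are connected, so every minimizer is cluster-wise constant and therefore equals $\tw$.

We remark that if \eqref{eq_balanced} holds only with ``$\le$'', then \eqref{eq_final} still shows that $\tw$ is a minimizer. It is the only one if the losses are strictly convex, as in \cite{STY,YG}.

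\emph{Part (b).} Let $v$ be the value of $\hw$ on $\cC$, and freeze all variables outside $\cC$. The remaining problem is convex. Its optimality condition provides vectors $z_{i,j}$ with $\|z_{i,j}\|_*\le1$, and $z_{i,j}=-z_{j,i}$ for $i,j\in\cC$, such that
\[
\nabla L_i(v)+\lambda\sum_{j\in\cV}A_{i,j}z_{i,j}=0\qquad\text{for all }i\in\cC .
\]
Sum over $i\in\cS$. The edges inside $\cS$ cancel, and so
\[
\Big\|\sum_{i\in\cS}\nabla L_i(v)\Big\|_*\le\lambda\,\cut_\cC(\cS)+\lambda\sum_{i\in\cS,\,j\notin\cC}A_{i,j}.
\]
For $\cS=\cC$, this and \eqref{eq_mono} give \eqref{eq_error}. In turn, $\|g_i-\nabla L_i(v)\|_*\le\lambda\beta_i|\partial\cC|/\alpha_\cC$. Therefore $\|g(\cS)\|_*\le\lambda(\cut_\cC(\cS)+\eta(\cS))$ for all $\cS$. Applying this also to $\cS^c$ and using $g(\cS)=-g(\cS^c)$ proves \eqref{eq_necessary}. \hfill$\square$

\begin{lemma}[Cut Comparison]
\label{lem_compare}
Let $\tau\ge0$ and suppose that $\cut_B(\cS)\le\tau\,\cut_\cC(\cS)$ for all $\cS\subseteq\cC$. Assume either that all pairs with $B_{i,j}>0$ contain a common node $i_0$, or that the penalty is an $\ell_p$ norm with $1\le p\le2$. Then $\TV_B(w)\le\tau\,\TV_\cC(w)$ for all $w$.
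\end{lemma}
\begin{proof}
For scalar functions, the claim follows from \eqref{eq_coarea}. In the first case, put $f_i=\|w_i-w_{i_0}\|$. Then $\TV_B(w)=\TV_B(f)\le\tau\TV_\cC(f)\le\tau\TV_\cC(w)$.

In the second case we use the classical embedding of $\ell_p$ into $L_1$. For $p=1$, sum the scalar inequality over the coordinates. For $1<p\le2$, let $Z\in\R^d$ have independent, identically distributed symmetric $p$-stable entries with $\E|Z_1|=1$. Then $\|x\|_p=\E|Z^Tx|$. Apply the scalar inequality to $f_i=Z^Tw_i$ and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_gap}}
\label{app_gap}

Write $\TV$ for $\TV_\cC$. Taking $w$ equal to a unit vector on $\cS$ and zero elsewhere shows that $\Gamma(s)\le\Lambda(s)$. For the upper bound we may assume $n\ge2$ and $\Gamma(s)=1$. We must show that
\begin{equation}
\label{eq_goal}
\sum_is_i^Tw_i\le\kappa\,\TV(w)\qquad\text{for all }w .
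\end{equation}

\emph{Bounds That Do Not Depend on $n$.} For the $\ell_1$ penalty, apply \eqref{eq_scalar} to each coordinate of $w$ and sum.

For the $\ell_2$ penalty, let $\theta$ be uniform on the unit sphere. Then \eqref{eq_scalar} gives
\[
\sum_is_i^Tw_i=d\,\E\Big[\theta^T\sum_i(\theta^Tw_i)s_i\Big]\le d\,\E\,\TV(\theta^Tw)=\chi_d\TV(w).
\]

For a general norm, let $U$ be its unit sphere. For each $\theta\in U$, the scalar demand $(\theta^Ts_i)$ has congestion at most one by \eqref{eq_scalar}. So it has a flow with $|u_e(\theta)|\le A_e$. The map $x\mapsto(\theta^Tx)_{\theta\in U}$ embeds $(\R^d,\|\cdot\|_*)$ isometrically into $\ell_\infty(U)$, and $(u_e)$ is an $\ell_\infty(U)$-valued flow for $s$. By the Kadec--Snobar theorem \cite{KS}, every $d$-dimensional subspace of a Banach space is the range of a linear projection of norm at most $\sqrt d$. Projecting the flow gives $\Lambda(s)\le\sqrt d$.

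It remains to prove the bounds in terms of $\ln n$. We write $w$ as a superposition of scalar heat kernels with vector coefficients and apply \eqref{eq_scalar} to each kernel. The heat flow is chosen to depend on $w$.

\emph{Step 1: A Heat Flow Adapted to $w$.} Both sides of \eqref{eq_goal} are continuous and positively homogeneous in $w$. We may therefore assume that the $w_i$ are pairwise distinct and that $\TV(w)=1$. Define
\[
m_e:=A_e\|D_ew\|,\qquad c_e:=\frac{A_e}{\|D_ew\|},\qquad\mu_i:=\frac12\sum_{e\ni i}m_e .
\]
Then $m$ and $\mu$ are positive probability vectors on the edges and nodes, respectively, and $A_e=\sqrt{c_em_e}$. Let $\langle f,f'\rangle:=\sum_i\mu_if_if'_i$ and
\[
(\Delta f)_i:=\frac1{\mu_i}\sum_{e=\{i,j\}}c_e(f_i-f_j),\qquad\text{so that}\qquad\langle f,\Delta f'\rangle=\sum_ec_e\,D_ef\,D_ef' .
\]
The operator $\Delta$ is self-adjoint and positive semidefinite. Its kernel consists of the constants. Put $P_t:=e^{-t\Delta}$. Both operators act coordinate-wise on vector-valued functions.

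For a node $y$, let $h_t^y:=P_t(1_{\{y\}}/\mu_y)$. Since $-\Delta$ generates an irreducible Markov chain that is reversible for $\mu$, we have $h_t^y>0$ for $t>0$, $\langle h_t^y,1\rangle=1$, and $h_t^y\to1$ as $t\to\infty$. Self-adjointness gives
\begin{equation}
\label{eq_kernel}
h_t^y(i)=h_t^i(y),\qquad(P_tf)_y=\langle h_t^y,f\rangle .
\end{equation}

\emph{Step 2: Decomposition of $w$.} Put $v_t:=\Delta P_tw$. Then $-\frac{d}{dt}P_{2t}w=2P_tv_t$. Integrating and using \eqref{eq_kernel}, we find
\[
w_i-\sum_j\mu_jw_j=2\int_0^\infty\sum_y\mu_y\,h_t^y(i)\,v_t(y)\,dt .
\]
The integral converges because $v_t$ decays exponentially. Pair this identity with $s_i$ and sum over $i$. The constant term drops out, since $s$ is a demand. By \eqref{eq_scalar},
\[
\sum_is_i^Tw_i=2\int_0^\infty\sum_y\mu_y\Big(\sum_ih_t^y(i)s_i\Big)^Tv_t(y)\,dt\le2\int_0^\infty\sum_y\mu_y\,\TV(h_t^y)\,\|v_t(y)\|\,dt .
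\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem_entropy} below now give
\begin{equation}
\label{eq_J}
\sum_is_i^Tw_i\le2\sqrt{\ln n}\;J,\qquad J^2:=\int_0^\infty\sum_y\mu_y\|v_t(y)\|^2\,dt .
\end{equation}

\emph{Step 3: Bounds on $J$.} For a family $z=(z_e)$ indexed by the edges, define the linear map
\[
(Tz)(t,y):=\sum_eA_e\,(D_eh_t^y)\,z_e .
\]
Consider the unit vectors $\bar z_e:=D_ew/\|D_ew\|$. By \eqref{eq_kernel},
\[
v_t(y)=\langle h_t^y,\Delta w\rangle=\sum_ec_e\,D_eh_t^y\,D_ew=(T\bar z)(t,y).
\]
So $J$ is the norm of $T\bar z$ in the vector-valued space $L^2(dt\otimes\mu)$. We bound $T$ in two ways.

First, for any norm, $\|(Tz)(t,y)\|\le\TV(h_t^y)\max_e\|z_e\|$. Lemma~\ref{lem_entropy} gives
\begin{equation}
\label{eq_Tinf}
\int_0^\infty\sum_y\mu_y\|(Tz)(t,y)\|^2\,dt\le(\ln n)\max_e\|z_e\|^2 .
\end{equation}
Hence $J\le\sqrt{\ln n}$, and \eqref{eq_J} yields the bound $2\ln n$.

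Second, let $z$ be scalar. The functional $f\mapsto\sum_eA_ez_eD_ef$ vanishes on constants. It therefore equals $f\mapsto\langle f,\Delta\psi\rangle$ for some $\psi$, and $(Tz)(t,\cdot)=P_t\Delta\psi$. Taking $f=\psi$ and using $A_e=\sqrt{c_em_e}$ gives
\[
\langle\psi,\Delta\psi\rangle=\sum_eA_ez_eD_e\psi\le\langle\psi,\Delta\psi\rangle^{1/2}\Big(\sum_em_ez_e^2\Big)^{1/2}.
\]
Expand $\psi$ in eigenfunctions of $\Delta$ and use $\int_0^\infty\sigma^2e^{-2t\sigma}dt=\sigma/2$ for $\sigma\ge0$. This gives
\[
\int_0^\infty\langle P_t\Delta\psi,P_t\Delta\psi\rangle\,dt=\tfrac12\langle\psi,\Delta\psi\rangle\le\tfrac12\sum_em_ez_e^2 .
\]
For vector-valued $z$, we sum over the coordinates and obtain
\begin{equation}
\label{eq_Ttwo}
\int_0^\infty\sum_y\mu_y\|(Tz)(t,y)\|_2^2\,dt\le\frac12\sum_em_e\|z_e\|_2^2 .
\end{equation}
For the $\ell_2$ penalty this shows $J\le1/\sqrt2$, and \eqref{eq_J} yields the bound $\sqrt{2\ln n}$.

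Finally, let the penalty be $\ell_p$ with $2<p<\infty$. The proofs of \eqref{eq_Tinf} and \eqref{eq_Ttwo} use only the relations between $A$, $c$, $m$ and $\mu$, so both apply to the present operator $T$. They also hold for complex $z$. For \eqref{eq_Ttwo}, treat real and imaginary parts separately.

We use the following case of the Riesz--Thorin theorem for mixed norms \cite{BP}. If a linear map has norm at most $M_0$ from $L^2(\ell_2)$ to $L^2(\ell_2)$ and at most $M_1$ from $L^\infty(\ell_\infty)$ to $L^2(\ell_\infty)$, then it has norm at most $M_0^{2/p}M_1^{1-2/p}$ from $L^p(\ell_p)$ to $L^2(\ell_p)$. Here the domain carries the measure $m$ and the target carries $dt\otimes\mu$. We have $M_0=2^{-1/2}$ and $M_1=\sqrt{\ln n}$, and $\bar z$ has norm one in $L^p(\ell_p)$. Therefore
\[
J\le2^{-1/p}(\ln n)^{1/2-1/p},
\]
and \eqref{eq_J} yields the bound $(2\ln n)^{1-1/p}$. \hfill$\square$

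\begin{lemma}[Entropy Bound, after \cite{GNS}]
\label{lem_entropy}
With the notation of Step 1,
\[
\int_0^\infty\sum_y\mu_y\,\TV(h_t^y)^2\,dt\le\ln n .
\]
\end{lemma}
\begin{proof}
Fix $y$ and write $h=h_t^y$. Let $\Phi(t):=\langle h,\ln h\rangle$, with $0\ln0=0$. This function is continuous on $[0,\infty)$, with $\Phi(0)=\ln(1/\mu_y)$ and $\Phi(t)\to0$ as $t\to\infty$. For $t>0$,
\[
-\Phi'(t)=\langle\Delta h,1+\ln h\rangle=\sum_ec_e\,D_eh\,D_e\ln h .
\]
The logarithmic mean is at most the arithmetic mean, so $(a-b)^2\le(a-b)(\ln a-\ln b)(a+b)/2$ for $a,b>0$. Combining this with $A_e=\sqrt{c_em_e}$ and the Cauchy--Schwarz inequality gives
\[
\TV(h)^2\le\Big(\sum_ec_e\,D_eh\,D_e\ln h\Big)\Big(\sum_em_e\frac{h(e_+)+h(e_-)}2\Big).
\]
By the definition of $\mu$, the second factor equals $\langle h,1\rangle=1$. Thus $\TV(h_t^y)^2\le-\Phi'(t)$, and
\[
\int_0^\infty\TV(h_t^y)^2\,dt\le\ln(1/\mu_y).
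\]
Multiply by $\mu_y$ and sum over $y$. The right side becomes the entropy of $\mu$, which is at most $\ln n$.
\end{proof}

\end{document}
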